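\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\uV}{\overline{V}}
\newcommand{\lV}{\underline{V}}
\newcommand{\ce}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}

\title{Dimension Bounds for Averaged Basic Functions\\
in Tropical Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
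Tropical Dynamic Programming (TDP) bounds the value functions of a multistage
stochastic problem from above by minima of basic functions. Its quadratic basic
functions are stable under averaging but not valid, and its conic ones are valid
but not stable under averaging. We bound the number $d$ of parameters, besides
the additive constant, that a family needs in order to be tight, valid and stable
under averaging. The state space is $[0,1]^n$, and the family is chosen before
the problem, whose Lipschitz constants are normalized.

At the final time, such a family of $\alpha$-H\"older functions exists if and
only if $d>2n$ and $(1-\alpha)d>n$. In particular it cannot consist of Lipschitz
functions. Over a horizon $T$, equicontinuous families need $d\ge n(T+2)$, and
$d=n(T+2)+1$ is enough. If the basic functions only have to stay above the true
value functions, then $2n+1$ parameters make TDP converge for every horizon.

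For $\Lambda$-Lipschitz families, we construct a linear-polyhedral problem on
which the ``upper'' approximation ends up below the optimal value by at least
$T(1+8\Lambda)^{-d/n}/(8n)$. For $d=n$ and for $d>2n$, the factor $T$ and the
exponent $d/n$ are optimal among problems with $1$-Lipschitz value functions.
\end{abstract}

\section{Introduction}

Consider a system with state in $X=[0,1]^n$, which is controlled during $T\ge1$
steps from an initial state $x_0$. At step $t$, the value $w$ of a noise
$\W_{t+1}$ is revealed. A control $u\in\cU_t^w(x)$ is then chosen, the cost
$c_t^w(x,u)$ is paid, and the state moves from $x$ to $f_t^w(x,u)$. A final cost
$\psi$ is paid at time $T$. Minimizing the expected total cost is a Multistage
Stochastic optimization Problem (MSP). We write $\norm{\cdot}$ for the supremum
norm and $|\cdot|$ for the Euclidean norm. Every MSP in this article satisfies
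the following assumption.

\begin{assumption}[Normalized Lipschitz MSP]\label{ass:msp}
The noises are independent and finitely supported. For $x\in X$, the set
$\cU_t^w(x)$ is nonempty and compact, and $f_t^w(x,\cdot)$ maps it into $X$. The
mappings $\psi$ and $\cU_t^w$ are $1$-Lipschitz, the latter for the Hausdorff
distance. The mappings $c_t^w$ and $f_t^w$ are $1$-Lipschitz on the graph of
$\cU_t^w$, for the norm $\norm{x}+\norm{u}$.
\end{assumption}

The optimal value is $V_0(x_0)$, where $V_T=\psi$, $V_t=\B_t(V_{t+1})$ and
\[
 \B_t(\phi)(x)=\sum_w\mathbb{P}(\W_{t+1}=w)\min_{u\in\cU_t^w(x)}
 \Big(c_t^w(x,u)+\phi\big(f_t^w(x,u)\big)\Big).
\]
The Bellman operator $\B_t$ is monotone and commutes with the addition of
constants.

For convex problems, the Stochastic Dual Dynamic Programming (SDDP) algorithm of
Pereira and Pinto \cite{PP} approximates $V_t$ from below by affine cuts. A cut is
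\emph{tight}: at a trial point, it equals the Bellman image of the current
approximation. It is \emph{valid}: it stays on one side of that image. Moreover,
cuts form a finite dimensional family which is \emph{stable under averaging}.

Akian, Chancelier and Tran \cite{ACT} introduced Tropical Dynamic Programming
(TDP), which uses Lipschitz \emph{basic functions} on both sides of $V_t$. They
proved that tightness and validity close the gap along the problem-child
trajectory of Baucke, Downward and Zakeri \cite{BDZ}. They proposed two families
for the upper side, and each lacks one of the three properties of cuts
\cite[Table~1]{ACT}. The $U$-shaped functions $\frac c2|\cdot-a|^2+b$ are not
valid at a kink. The $V$-shaped functions $L\norm{\cdot-a}_1+b$ are not stable
under averaging. We ask whether a better family could have all three properties,
and how large the error must be when validity is given up.

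After a change of sign, the same question concerns cuts for nonconvex problems.
The exact cuts of \cite{ACC,ZS,DX} use nonlinear terms which are centered at the
trial point, and so change from one cut to the next. The cuts of \cite{ZAS} are
affine in a fixed list of features, the binary digits of the state, but precision
$\varepsilon$ takes of the order of $n\log(1/\varepsilon)$ digits. The complexity
bounds of \cite{Lan,ZS,FL,Le} count iterations, and the lower bounds of \cite{GMQ}
count the quadratic functions needed for a given accuracy. We are not aware of an
earlier lower bound on the dimension of the family of basic functions itself.

The closest earlier construction comes from metric geometry. Assouad's theorem
\cite{As} provides, for some $d$, a mapping $\Phi:X\to\R^d$ such that
$|\Phi(x)-\Phi(y)|^2$ is comparable to $\norm{x-y}$. Functions which are
$U$-shaped in the variable $\Phi$ then dominate cones, but they are only
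$\frac12$-H\"older. We borrow Assouad's idea of reusing coordinates cyclically
across scales. To reach the exact dimension for every H\"older exponent, we spend
a single coordinate per scale, and we replace the squared distance by a
nonsymmetric kernel.

The article contains three results.
\begin{enumerate}
 \item In Section~\ref{sec:families}, we construct families of H\"older functions
 which are stable under averaging. With one of them, of dimension $2n+1$, TDP
 converges for every horizon.
 \item In Section~\ref{sec:dimension}, we prove that the construction is optimal.
 At the final time, tight and valid $\alpha$-H\"older families of dimension $d$
 exist exactly when $d>2n$ and $(1-\alpha)d>n$. For equicontinuous families which
 are valid at every time step in the sense of \cite{ACT}, the least dimension is
 $n(T+2)$ or $n(T+2)+1$.
 \item In Section~\ref{sec:lipschitz}, we consider problems with $1$-Lipschitz
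 value functions. For $d=n$ or $d>2n$, the best $\Lambda$-Lipschitz family of
 dimension $d$ has worst-case limiting error $T\Lambda^{-d/n+o(1)}$ as
 $\Lambda\to\infty$.
\end{enumerate}

\section{Averaged basic functions on Lipschitz MSP}\label{sec:families}

\subsection{Selection functions and averaged families}

We say that $\phi$ \emph{touches $v$ at $x$} if $\phi\ge v$ on $X$ and
$\phi(x)=v(x)$. The following notions are those of \cite{ACT}, restricted to the
finite sets that the algorithm uses.

\begin{definition}[Selection functions]\label{def:selection}
Let $\F_0,\dots,\F_T$ be sets of real functions on $X$. For $t<T$, an \emph{upper
selection function} assigns an element $\overline S_t(F,x)$ of $\F_t$ to every
nonempty finite set $F\subset\F_{t+1}$ and every $x\in X$. It is \emph{tight} if
this element equals $\B_t(\min F)$ at $x$, and \emph{valid} if this element is
above $\B_t(\min F)$ on $X$. At time $T$, the element $\overline S_T(x)\in\F_T$ is
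compared with $\psi$ in the same way. \emph{Lower selection functions}
$\underline S_t$ are defined with $\max F$ and the opposite inequality.
\end{definition}

\begin{definition}[Averaged family]
An \emph{averaged family} is a nonempty convex set $\F$ of real functions on $X$
which is stable under the addition of constants. Its \emph{dimension} is that of
its affine hull modulo constants. It is \emph{sharp} if, for every $a\in X$, one
of its elements touches $\norm{\cdot-a}$ at $a$.
\end{definition}

The affine functions, and the $U$-shaped functions with a fixed $c$, are averaged
families of dimension $n$. The cone $\norm{\cdot-a}$ is a convex polyhedral final
cost, and every $1$-Lipschitz $\psi$ satisfies $\psi\le\psi(a)+\norm{\cdot-a}$.
Hence $\F$ is sharp if and only if it provides a tight and valid $\overline S_T$
for all $1$-Lipschitz final costs, or equivalently for all the convex polyhedral
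ones.

The elements of an averaged family of dimension at most $d$ can be written
\begin{equation}\label{eq:param}
 \phi=h-\scal{g}{\Phi}+b,\qquad g\in\R^d,\ b\in\R,
\end{equation}
with $h\in\F$ and $\Phi:X\to\R^d$ fixed. We take as components of $\Phi$
differences of elements of $\F$ which are linearly independent modulo constants,
and we pad $\Phi$ and $g$ with zeros if needed. If $\F$ is equicontinuous, its
elements have uniformly bounded oscillation, so their parameters $g$ form a
bounded set. If $\phi,\phi'$ have parameters $g,g'$, then for all $a,a'\in X$,
\begin{align}
 \big(\phi(a')-\phi(a)\big)+\big(\phi'(a)-\phi'(a')\big)
 &=\scal{g-g'}{\Phi(a)-\Phi(a')}\label{eq:pair}\\
 &\le\tfrac14\big|(g+\Phi(a))-(g'+\Phi(a'))\big|^2.\label{eq:minty}
\end{align}
The second line is Minty's change of variables for monotone operators \cite{Mi}.

\begin{remark}
As in \cite{ACT}, families are chosen knowing the state space and Lipschitz
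bounds, but not the problem. Stability under averaging is a property of the whole
family. TDP does not need it in order to converge, as the $V$-shaped functions
show. Its benefit is \eqref{eq:param}: every basic function is an affine cut in
one fixed lifted state $(\Phi,h)$.
\end{remark}

The next lemma adapts the Lipschitz estimate of \cite{ACT}.

\begin{lemma}[$\B_t$ preserves H\"older regularity]\label{lem:holder}
Let $0<\nu\le1$. If $\phi$ is $\nu$-H\"older with constant $H$, then $\B_t(\phi)$
is $\nu$-H\"older with constant $2+2H$. In particular, every $V_t$ is Lipschitz.
\end{lemma}

\begin{proof}
Fix $w$ and $x,x'\in X$, and set $\delta=\norm{x-x'}\le1$. Let $u'$ be optimal at
$x'$, and take $u\in\cU_t^w(x)$ with $\norm{u-u'}\le\delta$. Replacing $(x',u')$
by $(x,u)$ increases the objective by at most
$2\delta+H(2\delta)^\nu\le(2+2H)\delta^\nu$. Average over $w$, then exchange $x$
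and $x'$.
\end{proof}

\subsection{TDP with equicontinuous basic functions}

At iteration $k$, TDP holds finite sets $\overline F_t^k$ and $\underline F_t^k$.
We write $\uV_t^k=\min\overline F_t^k$, $\lV_t^k=\max\underline F_t^k$ and
$\gamma_t^k=\uV_t^k-\lV_t^k$. The iteration has two phases.
\begin{itemize}
 \item \emph{Forward phase.} Start from $x_0^k=x_0$. For each $w$, let $u^w$
 attain the minimum in $\B_t(\lV_{t+1}^k)(x_t^k)$. Among the points
 $f_t^w(x_t^k,u^w)$, take for $x_{t+1}^k$ one that maximizes $\gamma_{t+1}^k$.
 \item \emph{Backward phase.} Add $\overline S_T(x_T^k)$ to $\overline F_T^k$.
 Then, for $t=T-1,\dots,0$, add $\overline S_t(\overline F_{t+1}^{k+1},x_t^k)$ to
 $\overline F_t^k$. Do the same on the lower side.
\end{itemize}
For $k=0$ the sets are empty, and any admissible trajectory may be used. The
approximations are monotone in $k$, and we denote their pointwise limits by
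$\uV_t^*$ and $\lV_t^*$. Since our subject is the upper side, we assume the
following whenever TDP is run.

\begin{assumption}[Lower side]\label{ass:lower}
The lower selection functions are tight and valid, and take their values in
equicontinuous sets.
\end{assumption}

Reversed cones of sufficient slope satisfy this assumption, by
Lemma~\ref{lem:holder}. It implies $\lV_t^k\le V_t$ by backward induction.

We need the convergence theorem of \cite{ACT} for basic functions which are only
equicontinuous and approximately valid. The proof below follows theirs. The idea
of weakening validity to a comparison with a fixed function is not new: see
\cite{Le} for the lower side.

\begin{proposition}[Convergence up to a defect]\label{prop:conv}
Suppose that all the $V_t$ are $L$-Lipschitz, and let $\eta\ge0$. Let
$(\chi_x)_{x\in X}$ be an equicontinuous family with $\chi_x(x)=0$ and
$\chi_x\ge L\norm{\cdot-x}-\eta$. Run TDP with the tight selection functions
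\begin{equation}\label{eq:selection}
 \overline S_T(x)=\psi(x)+\chi_x,\qquad
 \overline S_t(F,x)=\B_t(\min F)(x)+\chi_x .
\end{equation}
Then $\uV_t^k\ge V_t-(T-t+1)\eta$ and $\limsup_k\gamma_t^k(x_t^k)\le0$ for all
$t$, and
\[
 V_0(x_0)-T\eta\le\uV_0^*(x_0)\le\lV_0^*(x_0)\le V_0(x_0).
\]
\end{proposition}

\begin{proof}
By backward induction, a function selected at time $t$ and at a point $x$ is at
least $V_t(x)-(T-t)\eta$ at $x$, and so at least $V_t-(T-t+1)\eta$ on $X$. This
proves the first claim. It also gives $\uV_0^*(x_0)\ge V_0(x_0)-T\eta$, because
$x_0$ is the only trial point at time $0$.

Let $k\ge1$. Tightness gives $\gamma_T^{k+1}(x_T^k)\le0$. For $t<T$, tightness
and monotonicity give
\[
 \gamma_t^{k+1}(x_t^k)\le\B_t(\uV_{t+1}^k)(x_t^k)-\B_t(\lV_{t+1}^k)(x_t^k)
 \le\gamma_{t+1}^k(x_{t+1}^k),
\]
where the second inequality comes from using the controls $u^w$ in both terms.
Next, choose an increasing sequence $(k_i)$ along which $x_t^k$ converges and
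$\gamma_t^k(x_t^k)$ tends to its upper limit. The functions $\gamma_t^k$, $k\ge1$,
are equicontinuous and nonincreasing in $k$. Thus
\[
 \gamma_t^{k_{i+1}}(x_t^{k_{i+1}})\le\gamma_t^{k_i+1}(x_t^{k_{i+1}})
 \le\gamma_t^{k_i+1}(x_t^{k_i})+o(1),
\]
so that $\limsup_k\gamma_t^k(x_t^k)\le\limsup_k\gamma_t^{k+1}(x_t^k)$. The second
claim follows by backward induction. At $t=0$ it reads
$\uV_0^*(x_0)\le\lV_0^*(x_0)$.
\end{proof}

\subsection{A multiscale averaged family}

A zigzag function separates two nearby points unless there is a fold between
them. We choose a zigzag whose copy at the next scale changes sign at every fold.

Let $M\ge2$ be an even integer. For $j\in\Z$, set $\zeta(j)=0$ if $M$ divides
$j$, $\zeta(j)=1$ if $j$ is odd, and $\zeta(j)=2$ otherwise. Extend $\zeta$
affinely between consecutive integers, and define
\[
 z(s)=(-1)^{\lfloor s/M\rfloor}\zeta(s),\qquad s\in\R .
\]
The function $z$ is continuous and bounded by $2$. It has slope $1$ or $-1$ on
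each interval $[j,j+1]$.

\begin{lemma}[Two scales separate points]\label{lem:zigzag}
If $\frac1{2M}\le|s-s'|\le\frac12$, then $|z(s)-z(s')|=|s-s'|$ or
$|z(Ms)-z(Ms')|\ge\frac12$.
\end{lemma}

\begin{proof}
The equality holds if no integer lies strictly between $s$ and $s'$. Otherwise,
say $s<j<s'$ with $j\in\Z$. The points $Ms$ and $Ms'$ lie on opposite sides of
$Mj$, within distance $M/2$ of it. Hence $z(Ms)$ and $z(Ms')$ have opposite
signs. Since $\zeta(Mj+r)\ge\min(1,|r|)$ for $|r|\le M/2$, we get
$|z(Ms)-z(Ms')|\ge\min(1,M|s-s'|)\ge\frac12$.
\end{proof}

\begin{proposition}[A kernel of finite dimension]\label{prop:kernel}
Let $0<\alpha<\nu<1$, and let $d$ be an integer with
$d\min(\alpha,\nu-\alpha)>n$. There are $\alpha$-H\"older mappings $h:X\to\R$ and
$\Phi:X\to\R^d$, a bounded mapping $G:X\to\R^d$ and a constant $C$ such that
\[
 K(x,y):=h(y)-h(x)-\scal{G(x)}{\Phi(y)-\Phi(x)}
\]
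satisfies $\norm{x-y}^\nu\le K(x,y)\le C\norm{x-y}^\nu$ for all $x,y\in X$.
\end{proposition}

\begin{proof}
For an even integer $q$, set
\[
 M=q^n,\qquad\rho=q^{-\alpha},\qquad\sigma=q^{-(\nu-\alpha)},\qquad
 e=\frac{2\rho^d}{1-\rho^d}+\frac{2\sigma^d}{1-\sigma^d}.
\]
The assumption on $d$ says that $Me\to0$ as $q\to\infty$. Fix $q$ so large that
$e\le1/(48M)$, $q^\nu\ge2$ and $q^{1-\nu}\ge2$. Denote the coordinates of $x\in X$
by $x^{(i)}$, where $i$ is read modulo $n$. For $m\ge0$, define
\[
 z_m(x)=z\big(q^m x^{(m)}/(2M)\big).
\]
With $j\in\ce{0,d-1}$, and with $\equiv$ denoting congruence modulo $d$, define
\[
 \Phi_j=\sum_{m\equiv j}\rho^mz_m,\qquad
 G_j=\sum_{m\equiv j}\sigma^mz_m,\qquad
 h=\sum_{m\ge0}\rho^mz_m\Big(\frac{\sigma^m}2z_m
   +\sum_{l<m,\ l\equiv m}\sigma^lz_l\Big).
\]
All these series converge absolutely, and $G$ is bounded.

First, we check the regularity. For $0<\beta<1$ and $0<\delta\le1$, splitting the
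sum where $q^m\delta$ crosses $1$ gives
\begin{equation}\label{eq:lacunary}
 \sum_{m\ge0}q^{-\beta m}\min(1,q^m\delta)\le C_{q,\beta}\,\delta^\beta .
\end{equation}
Each of $\Phi_j$ and $h$ has the form $\sum_m\rho^mv_m$, where $v_m$ is bounded by
$O(1)$ and has Lipschitz constant $O(q^m)$. By \eqref{eq:lacunary}, they are
$\alpha$-H\"older.

Second, we expand $K$. Fix $x\ne y$, and set $\delta=\norm{x-y}$ and
$\Delta_l=z_l(y)-z_l(x)$. The terms involving the single index $l$ contribute
$\frac12(\rho\sigma)^l\Delta_l^2$. A pair $l<m$ with $l\equiv m$ contributes
\[
 \sigma^l\rho^m\big(z_l(y)z_m(y)-z_l(x)z_m(x)-z_l(x)\Delta_m\big)
 -\sigma^m\rho^lz_m(x)\Delta_l ,
\]
which equals $(\rho\sigma)^l\Delta_l\big(\rho^{m-l}z_m(y)-\sigma^{m-l}z_m(x)\big)$.
Summing over $m=l+d,l+2d,\dots$ and using $\rho\sigma=q^{-\nu}$, we obtain
\begin{equation}\label{eq:expansion}
 \Big|K(x,y)-\frac Q2\Big|\le e\sum_{l\ge0}q^{-\nu l}|\Delta_l|,
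 \qquad\text{where }Q=\sum_{l\ge0}q^{-\nu l}\Delta_l^2 .
\end{equation}
As $|\Delta_l|\le\min(4,q^l\delta/(2M))$, the upper bound on $K$ follows from
\eqref{eq:lacunary}.

Third, we prove the lower bound. Choose $i\in\ce{0,n-1}$ with
$|x^{(i)}-y^{(i)}|=\delta$. Let $m$ be the largest element of
$\{i,i+n,i+2n,\dots\}$ such that $s:=q^m\delta/(2M)\le\frac12$. It exists because
$q^i\le M$, and its maximality gives $s>1/(2M)$. By Lemma~\ref{lem:zigzag}, we
have $|\Delta_m|=s$ or $|\Delta_{m+n}|\ge\frac12$. Hence
\[
 Q\ge q^{-\nu m}\min\Big(s^2,\frac1{4M^\nu}\Big)\ge\frac{q^{-\nu m}s}{2M}.
\]
For $l\le m$ we use $|\Delta_l|\le q^{l-m}s$. For $l>m$ we use
$e|\Delta_l|\le\frac14\Delta_l^2+e^2$. Summing the two geometric series, and
noting that $e\le s$, we get
\[
 e\sum_{l\ge0}q^{-\nu l}|\Delta_l|
 \le2es\,q^{-\nu m}+\frac Q4+e^2q^{-\nu m}
 \le\frac Q4+\frac{q^{-\nu m}s}{16M}.
\]
By \eqref{eq:expansion}, $K(x,y)\ge q^{-\nu m}s/(16M)$. Since
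$q^{-m}\ge\delta/M$ and $s>1/(2M)$, this is at least $\delta^\nu/(32M^3)$. It
remains to multiply $h$ and $\Phi$ by $32M^3$.
\end{proof}

With this kernel we associate the averaged family
\[
 \F^{\alpha,\nu}=\big\{h-\scal g\Phi+b\ \big|\ |g|\le\textstyle\sup_X|G|,\
 b\in\R\big\}.
\]
It has dimension at most $d$, and its elements are $\alpha$-H\"older with a common
constant. If $v$ is $\nu$-H\"older with constant $H>0$, then for every $x\in X$,
\begin{equation}\label{eq:touch}
 v(x)+HK(x,\cdot)\ \text{ belongs to }H\F^{\alpha,\nu}
 \text{ and touches $v$ at $x$.}
\end{equation}
As $X$ has diameter $1$, this applies to $1$-Lipschitz functions with $H=1$. Thus
$\F^{\alpha,\nu}$ is sharp.

\begin{corollary}[Convergence with $2n+1$ parameters]\label{cor:conv}
There is an averaged family $\F$ of dimension at most $2n+1$, made of
$\frac12$-H\"older functions, with the following property. For every horizon and
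every MSP whose value functions are $L$-Lipschitz, TDP has tight upper selection
functions with values in $L\F$ for which
\[
 \lV_t^k\le V_t\le\uV_t^k\qquad\text{and}\qquad
 \uV_t^k(x_t^k)-\lV_t^k(x_t^k)\underset{k\to\infty}{\longrightarrow}0
 \qquad\text{for all }t\in\ce{0,T}.
\]
\end{corollary}

\begin{proof}
Take $d=2n+1$, $\alpha=\frac12$ and $\frac12+\frac nd<\nu<1$. Apply
Proposition~\ref{prop:conv} with $\chi_x=LK(x,\cdot)$ and $\eta=0$.
\end{proof}

These basic functions stay above $V_t$. For $t<T$, they need not be valid in the
sense of Definition~\ref{def:selection}, because $\B_t(\uV_{t+1}^k)$ need not be
Lipschitz. Theorem~\ref{thm:horizon} gives the cost of that stronger requirement.

\section{Least dimension of tight and valid averaged families}
\label{sec:dimension}

\subsection{The final time step}

We start with a lemma of Sard type. Its chaining argument is in the spirit of
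the work of Besicovitch and Schoenberg \cite{BS} on plane arcs. No measurability
is assumed.

\begin{lemma}\label{lem:sard}
Let $Y\subset X$ have positive outer Lebesgue measure, and let $0\le\theta<1$ and
$c>0$. If $\Theta:Y\to\R^d$ satisfies
$|\Theta(a)-\Theta(a')|\ge c\norm{a-a'}^\theta$ whenever $a\ne a'$, then
$\theta d>n$.
\end{lemma}

\begin{proof}
Since $Y$ is uncountable, $\theta=0$ and $d=0$ are impossible. Suppose that
$\theta d\le n$, and set $p=1/\theta$, so that $p>1$ and $pn\ge d$. The inverse
$P$ of $\Theta$, defined on $A=\Theta(Y)$, satisfies
$\norm{P(b)-P(b')}\le C\norm{b-b'}^p$ for some $C$. Let $\lambda$ be the outer
Lebesgue measure on $\R^n$. A set of diameter $D$ has measure at most $D^n$.
Therefore
\[
 \mu:=\sup_Q\ r^{-d}\lambda\big(P(A\cap Q)\big)\le C^n,
\]
where $Q$ ranges over the closed axis-parallel cubes of $\R^d$ with side $r\le1$.

Cut such a cube into $N^d$ equal subcubes. If one of them misses $A$, then
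$\lambda(P(A\cap Q))\le(1-N^{-d})\mu r^d$. Otherwise, any two points of $A\cap Q$
are joined by a chain in $A\cap Q$ with at most $N$ steps, each of length at most
$2r/N$. The diameter of $P(A\cap Q)$ is then at most $CN(2r/N)^p$. Hence, for
every $N$,
\[
 \mu\le\max\big\{(1-N^{-d})\mu,\ (C2^pN^{1-p})^n\big\}.
\]
If $\mu>0$, the first term is smaller than $\mu$, and so is the second for large
$N$. Thus $\mu=0$. Covering $\R^d$ by unit cubes shows that $Y=P(A)$ is a null
set, a contradiction.
\end{proof}

\begin{lemma}\label{lem:necessary}
Let $\F$ be an averaged family of dimension at most $d$, and let $Y\subset X$ have
positive outer measure. Suppose that, for every $a\in Y$, an element of $\F$
touches $\norm{\cdot-a}$ at $a$. Then $d>2n$. If every element of $\F$ is
$\alpha$-H\"older, where $0<\alpha\le1$, then also $(1-\alpha)d>n$.
\end{lemma}

\begin{proof}
Let $g(a)$ be the parameter in \eqref{eq:param} of an element touching at $a$. By
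\eqref{eq:pair},
\[
 \scal{g(a)-g(a')}{\Phi(a)-\Phi(a')}\ge2\norm{a-a'}\qquad\text{for }a,a'\in Y.
\]
By \eqref{eq:minty}, Lemma~\ref{lem:sard} applies to $\Theta=g+\Phi$ with
$\theta=\frac12$. In the H\"older case, $\Phi$ is $\alpha$-H\"older. By the
Cauchy--Schwarz inequality, the lemma then applies to $\Theta=g$ with
$\theta=1-\alpha$.
\end{proof}

\begin{theorem}[Exact dimension at the final time]\label{thm:final}
Let $0<\alpha\le1$. A sharp averaged family of $\alpha$-H\"older functions on
$[0,1]^n$, of dimension at most $d$, exists if and only if
\begin{equation}\label{eq:threshold}
 d>2n\qquad\text{and}\qquad(1-\alpha)\,d>n .
\end{equation}
Without any regularity requirement, the least dimension of a sharp averaged family
is $2n+1$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:necessary} with $Y=X$. Conversely, assume
\eqref{eq:threshold} and set $\alpha'=\max(\alpha,\frac12)$. Then $\alpha'd>n$ and
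$(1-\alpha')d>n$. For $\nu<1$ close enough to $1$, the family $\F^{\alpha',\nu}$
is therefore defined, and it has the required properties. The choice
$\alpha=\frac12$ gives the last statement.
\end{proof}

For $\alpha=1$, no finite $d$ satisfies \eqref{eq:threshold}. So, among the
Lipschitz basic functions considered in \cite{ACT}, no upper family of finite
dimension has all three properties of SDDP cuts. The same arguments give the exact
number of fixed features that make affine cuts tight for nonconvex Lipschitz
functions.

\begin{corollary}[Exact cuts in a lifted state]\label{cor:lift}
Call $\Psi:X\to\R^D$ an \emph{exact lift} if, for every Lipschitz function $v$ on
$X$ and every $x\in X$, there is $\lambda\in\R^D$ with
\[
 v(y)\ge v(x)+\scal\lambda{\Psi(y)-\Psi(x)}\qquad\text{for all }y\in X.
\]
An exact lift exists if and only if $D\ge2n+2$. An $\alpha$-H\"older one exists if
and only if $d=D-1$ satisfies \eqref{eq:threshold}.
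\end{corollary}

\begin{proof}
For sufficiency, take $\Psi=(\Phi,h)$ from the family used in
Theorem~\ref{thm:final}. If $v$ is $L$-Lipschitz, then $v\ge v(x)-LK(x,\cdot)$,
and this cut has the required form.

For necessity, take $v=-\norm{\cdot-a}$ and $x=a$. We obtain $\lambda(a)\ne0$ with
$\scal{\lambda(a)}{\Psi(a)-\Psi(\cdot)}\ge\norm{\cdot-a}$. This inequality
survives multiplication of $\lambda(a)$ by a factor larger than $1$, so we may
assume that some coordinate of $\lambda(a)$ is an integer. There are countably
many hyperplanes $\{\lambda_i=j\}$ with $j\in\Z$. One of them, say $\Pi$,
therefore contains $\lambda(a)$ for all $a$ in a set of positive outer measure.
Apply Lemma~\ref{lem:necessary} to the family
$\{b-\scal\lambda\Psi\mid\lambda\in\Pi,\ b\in\R\}$, whose dimension is at most
$D-1$.
\end{proof}

\subsection{The whole horizon}

We call $(\F_t)_{t\in\ce{0,T}}$ \emph{universal} if every MSP of horizon $T$
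satisfying Assumption~\ref{ass:msp} has tight and valid upper selection functions
with values in these sets.

Theorem~\ref{thm:final} says that $\F_T$ must be rougher than the final costs it
touches. We now show that this loss recurs at every step. For a universal sequence
of equicontinuous averaged families, define
\[
 \omega_t(r)=\sup\big\{\phi(y')-\phi(y)\ \big|\ \phi\in\F_t,\
 \norm{y-y'}\le r\big\}\quad(t\le T),\qquad\omega_{T+1}(r)=r .
\]
Subdividing segments gives $\omega_t(Nr)\le N\omega_t(r)$ for integers $N\ge1$. In
particular, these moduli are finite.

\begin{lemma}[Oscillations become peaks]\label{lem:peaks}
Let $t\in\ce{0,T}$, $a\in X$ and $r_1,\dots,r_J\in(0,1]$. There is
$\phi_a\in\F_t$ such that, for all $j$,
\[
 \phi_a(y)-\phi_a(a)\ge\frac{\omega_{t+1}(r_j)}{2J}
 \qquad\text{whenever }\norm{y-a}\ge r_j .
\]
In particular, $\omega_t(r)\ge\omega_{t+1}(r)/2>0$ for $r\in(0,1]$.
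\end{lemma}

\begin{proof}
First, for a single radius $r$, we find $\phi\in\F_t$ which is minimal at $a$ and
satisfies $\phi(y)-\phi(a)\ge\omega_{t+1}(r)/2$ for $\norm{y-a}\ge r$. For $t=T$,
select at $a$ for the final cost $\norm{\cdot-a}$.

For $t<T$, choose $v\in\F_{t+1}$ and $p,p'\in X$ with $\norm{p-p'}\le r$ and
$v(p')-v(p)\ge\omega_{t+1}(r)/2$. After replacing $p$ by a minimizer of $v$ on the
segment $[p,p']$, we may assume that $v\ge v(p)$ on $[p,p']$. Consider an MSP with
one noise value, one control, zero costs, and the dynamics
\[
 f(y)=p+\min\big(1,\norm{y-a}/r\big)\,(p'-p).
\]
This mapping is $1$-Lipschitz from $X$ to $X$, and $\B_t(v)=v\circ f$. The function
$\phi=\overline S_t(\{v\},a)$ touches $v\circ f$ at $a$, so it has the two required
properties.

Second, let $\phi_a$ be the mean of the $J$ functions obtained for
$r_1,\dots,r_J$. It belongs to $\F_t$ by convexity, and it satisfies the stated
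bounds. For the last assertion, take $J=1$, $a=0$ and $\norm y=r$, and argue
backward from $\omega_{T+1}(r)=r$.
\end{proof}

The moduli $\omega_t$ need not be powers of $r$. We therefore measure the loss of
regularity by an exponent averaged over many scales.

\begin{theorem}[The dimension grows linearly with the horizon]\label{thm:horizon}
Let $T,d\ge1$. If there is a universal sequence of equicontinuous averaged
families on $[0,1]^n$, each of dimension at most $d$, then
\[
 d\ge n(T+2).
\]
Conversely, such a sequence exists whenever $d>n(T+2)$.
\end{theorem}

\begin{proof}
Suppose first that $d>n(T+2)$, and choose $\beta$ with $n/d<\beta<1/(T+2)$. Set
$\alpha_t=(t+1)\beta$ for $t\in\ce{0,T+1}$. Proposition~\ref{prop:kernel} applies
to each pair $(\alpha_t,\alpha_{t+1})$. We define
$\F_t=H_t\F^{\alpha_t,\alpha_{t+1}}$ backward in time, starting from $H_T=1$. The
family $\F_T$ is sharp. Once $\F_{t+1}$ is defined, finite minima of its elements
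are $\alpha_{t+1}$-H\"older with a common constant. By Lemma~\ref{lem:holder}, so
are their Bellman images, with a constant $H_t$ that does not depend on the MSP.
Then \eqref{eq:touch} provides a tight and valid selection at time $t$.

We turn to the lower bound. Fix an even integer $N\ge4$, and set $r_j=N^{-j}$ for
$j\in\ce{1,J}$. Below, $C$ denotes constants that depend only on the families and
on $d$, and $o(1)$ refers to $J\to\infty$ with $N$ fixed. Define
\[
 \theta_t=\frac2{J(J+1)}\sum_{j=1}^J\log_N\frac1{\omega_t(r_j)},
 \qquad\text{so that }\theta_{T+1}=1 .
\]
At a given time $t$, let $g(a)$ be the parameter of the function $\phi_a$ of
Lemma~\ref{lem:peaks}. These parameters lie in a bounded set which does not depend
on $J$ or $N$. By \eqref{eq:pair},
\begin{equation}\label{eq:separation}
 \scal{g(a)-g(a')}{\Phi(a)-\Phi(a')}\ge\frac{\omega_{t+1}(r_j)}J
 \qquad\text{whenever }\norm{a-a'}\ge r_j .
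\end{equation}

First, let $t\in\ce{1,T}$, and set $R_j=\omega_t(r_j)/\omega_{t+1}(r_j)\ge\frac12$.
Given $k\in\ce{1,J}$, let $S$ consist of the indices of the $k$ smallest $R_j$, and
let $R_{(k)}$ be the largest of these $k$ values. Consider the $(N/2)^{nk}$ points
\[
 a=\sum_{j\in S}N^{-j}\epsilon_j\in X,\qquad
 \epsilon_j\in\{0,2,4,\dots,N-2\}^n .
\]
If the digits of $a$ and $a'$ first differ at the index $j\in S$, then
$r_j\le\norm{a-a'}\le Nr_j$. The components of $\Phi$ are differences of elements
of $\F_t$, so $|\Phi(a)-\Phi(a')|\le2\sqrt d\,N\omega_t(r_j)$. By
\eqref{eq:separation},
\[
 |g(a)-g(a')|\ge\frac1{2\sqrt d\,NJR_{(k)}} .
\]
Comparing volumes in $\R^d$ gives $(N/2)^{nk}\le(CNJR_{(k)})^d$. We take
logarithms and sum over $k$. Since
$\sum_k\log_NR_{(k)}=\sum_j\log_NR_j=\frac{J(J+1)}2(\theta_{t+1}-\theta_t)$, we
obtain
\begin{equation}\label{eq:step}
 \theta_{t+1}-\theta_t\ge\frac nd\log_N\frac N2-o(1).
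\end{equation}

Second, let $t=0$ and $j\in\ce{1,J}$. The grid $X\cap r_j\Z^n$ has more than
$N^{nj}$ points. By \eqref{eq:separation} and \eqref{eq:minty}, the bounded
mapping $g+\Phi$ sends them to points at mutual distance at least
$2\sqrt{\omega_1(r_j)/J}$. Hence $N^{nj}\le(CJ/\omega_1(r_j))^{d/2}$. Taking
logarithms and summing over $j$ gives
\begin{equation}\label{eq:first}
 \theta_1\ge\frac{2n}d-o(1).
\end{equation}

Finally, add \eqref{eq:first} and the $T$ inequalities \eqref{eq:step}, and let
$J\to\infty$. We get $1\ge\frac nd\big(2+T\log_N\frac N2\big)$. Letting
$N\to\infty$ yields $d\ge n(T+2)$.
\end{proof}

The problems used in this lower bound are deterministic, but their dynamics are
nonlinear. We do not claim the bound for families that only have to serve
linear-polyhedral problems.

\section{Lipschitz families in the linear-polyhedral framework}
\label{sec:lipschitz}

We now keep Lipschitz regularity and stability under averaging, and give up
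validity. This is the choice made for the $U$-shaped functions in
\cite[\S4.3]{ACT}, where the error is reported to be moderate in an experiment. We
bound this error from below, for every family, on an MSP with linear dynamics and
convex polyhedral costs (\S\ref{sec:bad}). We then show that the exponent is
attained when $d=n$ or $d>2n$ (\S\ref{sec:interp}). Table~\ref{tab} collects the
families of this article.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|l|}
\hline
Family & Dimension & Regularity & Guarantee\\
\hline
$U$-shaped & $n$ & $\Lambda$-Lipschitz & error $O(T/\Lambda)$\\
Proposition~\ref{prop:interp} & $d>2n$ & $\Lambda$-Lipschitz
 & error $O(T\Lambda^{-d/n+\varepsilon})$\\
Corollary~\ref{cor:conv} & $2n+1$ & $\frac12$-H\"older & above $V_t$\\
Theorem~\ref{thm:horizon} & $n(T+2)+1$ & H\"older & valid at every step\\
\hline
\end{tabular}
\caption{\label{tab}Tight averaged families for upper approximations. The error
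bounds are for problems with $1$-Lipschitz value functions.}
\end{table}

\subsection{A problem on which the upper approximation is wrong}\label{sec:bad}

For $\Lambda>0$ and $d\ge1$, set
\[
 N^*=\min\Big\{(1+8\Lambda)^{d/n},\ \exp\big(4\pi\Lambda\sqrt{d+1}\big)\Big\}.
\]
The first term comes from a packing argument. The second comes from pairing with
the Hilbert matrix, a device known from lower bounds for the greater-than matrix
(see \cite{FSSS,ALSV}).

\begin{lemma}[Some kink is missed]\label{lem:kink}
Let $\F$ be an averaged family of $\Lambda$-Lipschitz functions, of dimension at
most $d$. There is $a\in X$ such that, for every $\phi\in\F$,
\[
 \min_{y\in X}\Big(\phi(y)-\tfrac12\norm{y-a}\Big)\le\phi(a)-\frac1{4N^*}.
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor N^*\rfloor\ge1$ and $\Gamma=X\cap\frac1N\Z^n$. Suppose that every
$a\in\Gamma$ has a function $\phi_a\in\F$ with
\begin{equation}\label{eq:resolved}
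 \phi_a(y)-\phi_a(a)\ge\tfrac14\norm{y-a}\qquad\text{for all }y\in\Gamma .
\end{equation}
We show that $N+1\le N^*$, which is absurd.

First, for $a\ne a'$, evaluating at $a$ and $a'$ shows that $\phi_a-\phi_{a'}$ has
Lipschitz constant at least $\frac12$. The Lipschitz constant is a norm modulo
constants. In the affine hull of $\F$, the open balls of radius $\frac14$ around
the $\phi_a$ are thus disjoint, and they lie in a ball of radius
$2\Lambda+\frac14$. Comparing volumes gives $(N+1)^n\le(1+8\Lambda)^d$.

Second, let $y_i=(i/N,0,\dots,0)$. For $i\in\ce{0,N}$ and $j\in\ce{1,N}$, set
\[
 A_{ij}=N\big(\phi_{y_i}(y_j)-\phi_{y_i}(y_{j-1})\big),\qquad
 H_{ij}=\frac1{j-i-\frac12}.
\]
By \eqref{eq:param}, $A$ has rank at most $d+1$. Its entries are bounded by
$\Lambda$, so its nuclear norm is at most $\sqrt{d+1}\,\Lambda(N+1)$. The numbers
$1/(l-\frac12)$, $l\in\Z$, are the Fourier coefficients of
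$s\mapsto\pi\mathrm{i}\exp(\mathrm{i}s/2)$ on $(0,2\pi)$, so $H$ has operator norm
at most $\pi$. By \eqref{eq:resolved}, whenever the indices are in range,
\[
 \sum_{l=1}^kA_{i,i+l}\ge\frac k4\qquad\text{and}\qquad
 \sum_{l=1}^k(-A_{i,i+1-l})\ge\frac k4 .
\]
Summation by parts against the positive decreasing weights $1/(l-\frac12)$ gives
\[
 \sum_jA_{ij}H_{ij}\ge\frac14\Big(\sum_{l=1}^{N-i}\frac1l+\sum_{l=1}^{i}\frac1l\Big)
 \ge\frac14\log(N+1).
\]
We sum over $i$ and use the duality between the nuclear and operator norms. This
yields $\log(N+1)\le4\pi\Lambda\sqrt{d+1}$, and so $N+1\le N^*$.

Hence there is $a\in\Gamma$ such that every $\phi\in\F$ violates
\eqref{eq:resolved} at some $y\in\Gamma$. Necessarily $y\ne a$, so
$\norm{y-a}\ge1/N^*$. Then
$\phi(y)-\frac12\norm{y-a}<\phi(a)-\frac14\norm{y-a}\le\phi(a)-1/(4N^*)$.
\end{proof}

\begin{theorem}[Limiting error of Lipschitz families]\label{thm:error}
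Let $\F_0,\dots,\F_T$ be averaged families of $\Lambda$-Lipschitz functions, each
of dimension at most $d$. There is a linear-polyhedral MSP, with $2n$ noise values
per step and $1$-Lipschitz value functions, which has the following property. For
all tight upper selection functions with values in the $\F_t$, and all lower ones
satisfying Assumption~\ref{ass:lower}, TDP gives
\[
 \uV_0^*(x_0)\le V_0(x_0)-\frac T{8n}
 \max\Big\{(1+8\Lambda)^{-d/n},\ \exp\big(-4\pi\Lambda\sqrt{d+1}\big)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $a_0=x_0$. For $t\ge1$, let $a_t$ be the point given by Lemma~\ref{lem:kink}
for $\F_t$. Let each noise be uniform on the $2n$ signed coordinate vectors, and
set
\[
 \cU_t^w(x)=X,\quad f_t^w(x,u)=u,\quad
 c_t^w(x,u)=\norm{x-a_t}-\tfrac12\scal w{u-a_{t+1}},\quad
 \psi=\norm{\cdot-a_T}.
\]
Assumption~\ref{ass:msp} holds, and $\B_t(\phi)=\norm{\cdot-a_t}+\mu_{t+1}(\phi)$,
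where
\[
 \mu_t(\phi)=\E\Big[\min_{u\in X}\Big(\phi(u)-\tfrac12\scal{\W_t}{u-a_t}\Big)\Big].
\]
Since $\mu_t(\norm{\cdot-a_t})=0$, we have $V_t=\norm{\cdot-a_t}$ and
$V_0(x_0)=0$. For every noise value, the minimum in $\mu_t(\phi)$ is at most
$\phi(a_t)$. Moreover, $\norm{u-a_t}=\max_w\scal w{u-a_t}$. If $\phi\in\F_t$,
Lemma~\ref{lem:kink} therefore gains $1/(4N^*)$ for at least one noise value. Thus
\begin{equation}\label{eq:loss}
 \mu_t(\phi)\le\phi(a_t)-\frac1{8nN^*}\qquad\text{for all }\phi\in\F_t .
\end{equation}

First, we show that $x_t^k\to a_t$ for $t\in\ce{1,T}$. For $k\ge1$, let
$\ell^k=\mu_{t+1}(\lV_{t+1}^k)$ if $t<T$, and $\ell^k=0$ if $t=T$. This sequence is
nondecreasing, so validity gives $\lV_t^k(a_t)\le\ell^k$. The point $x_t^k$
minimizes $\lV_t^k(u)-\frac12\scal w{u-a_t}$ for some $w$. Comparing with $u=a_t$,
and then using tightness, we get
\[
 \lV_t^k(x_t^k)\le\ell^k+\tfrac12\norm{x_t^k-a_t},\qquad
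 \lV_t^{k+1}(x_t^k)\ge\ell^k+\norm{x_t^k-a_t}.
\]
Hence $\norm{x_t^k-a_t}\le2\sup_X(\lV_t^{k+1}-\lV_t^k)$. The sequence
$(\lV_t^k)_{k\ge1}$ is monotone, bounded and equicontinuous, so it converges
uniformly. The claim follows.

Second, set $m_t^k=\mu_t(\uV_t^{k+1})$ for $t\in\ce{1,T}$, and $m_{T+1}^k=0$. The
upper function $\phi$ added at time $t$ during iteration $k$ satisfies
$\phi(x_t^k)=\norm{x_t^k-a_t}+m_{t+1}^k$. As $\uV_t^{k+1}\le\phi$,
\eqref{eq:loss} gives
\[
 m_t^k\le\mu_t(\phi)\le m_{t+1}^k+(1+\Lambda)\norm{x_t^k-a_t}-\frac1{8nN^*}.
\]
Summing over $t$ yields $\limsup_km_1^k\le-T/(8nN^*)$. Tightness at time $0$ gives
$\uV_0^{k+1}(x_0)\le m_1^k$, and the result follows.
\end{proof}

For a fixed $\Lambda$, the second term shows that an error of at most
$T\varepsilon$ requires a dimension of order at least $\log^2(1/\varepsilon)$ as
$\varepsilon\to0$.

\subsection{$U$-shaped and interpolated upper approximations}\label{sec:interp}

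\begin{proposition}[The exponent $d/n$ is attained]\label{prop:interp}
Let either $d=n$ and $\varepsilon=0$, or $d>2n$ and $\varepsilon>0$. There is a
constant $C=C(n,d,\varepsilon)$ such that, for every $\Lambda\ge C$, some averaged
family of $\Lambda$-Lipschitz functions of dimension at most $d$ has the following
property. For every horizon $T$ and every MSP with $1$-Lipschitz value functions,
TDP has tight upper selection functions with values in this family for which
\[
 V_0(x_0)-CT\Lambda^{-d/n+\varepsilon}\le\uV_0^*(x_0)\le\lV_0^*(x_0)\le V_0(x_0).
\]
\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop:conv} with $L=1$. For $d=n$, take
$\chi_x=\frac\Lambda{2n}|\cdot-x|^2$. The functions $\chi_x+b$, with $x\in X$ and
$b\in\R$, are $\Lambda$-Lipschitz on $X$ and form an averaged family of dimension
$n$. They satisfy $\chi_x\ge\norm{\cdot-x}-n/(2\Lambda)$.

Now let $d>2n$. Choose $\frac12<\alpha<1-\frac nd$ and $\alpha+\frac nd<\nu<1$,
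with $\alpha$ so close to $1-\frac nd$ that $\nu/(1-\alpha)\ge d/n-\varepsilon$.
Let $H$ be the common H\"older constant of $\F^{\alpha,\nu}$. For
$\Lambda\ge\max(1,nH)$, set $N=\lfloor(\Lambda/(nH))^{1/(1-\alpha)}\rfloor$.

Let $I$ denote multilinear interpolation on the grid $X\cap\frac1N\Z^n$. This
operator is linear and monotone, and it fixes affine functions. In particular,
$Iv\ge v$ for convex $v$. The set $I\F^{\alpha,\nu}$ is an averaged family of
dimension at most $d$. Its elements have partial derivatives bounded by
$HN^{1-\alpha}$, so they are $\Lambda$-Lipschitz.

Given $x\in X$, let $x'$ be a vertex of a grid cell containing $x$, and set
$\kappa=I\big(K(x',\cdot)\big)$. The two bounds of Proposition~\ref{prop:kernel}
give
\[
 \kappa(x)\le C'N^{-\nu}\qquad\text{and}\qquad
 \kappa\ge I\big(\norm{\cdot-x'}\big)\ge\norm{\cdot-x'}\ge\norm{\cdot-x}-\frac1N .
\]
Thus $\chi_x=\kappa-\kappa(x)$ satisfies the assumptions of
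Proposition~\ref{prop:conv} with
$\eta=(C'+1)N^{-\nu}\le C\Lambda^{-d/n+\varepsilon}$.
\end{proof}

Together with Theorem~\ref{thm:error}, this shows that $U$-shaped functions
centered at the trial point are optimal among averaged families of dimension $n$,
up to a factor depending on $n$.

\section*{Conclusion}

On the cube $[0,1]^n$, for averaged families chosen before the problem:
\begin{itemize}
 \item Tightness and validity at the final time are possible with
 $\alpha$-H\"older functions exactly when $d>2n$ and $(1-\alpha)d>n$. They are
 never possible with Lipschitz functions in finite dimension.
 \item Validity at every step, with equicontinuous families, takes $n(T+2)$ or
 $n(T+2)+1$ parameters. Staying above the value functions takes $2n+1$, and this
 is enough for TDP to converge.
 \item With $\Lambda$-Lipschitz basic functions and $1$-Lipschitz value
 functions, the best worst-case limiting error of the upper approximation is
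 $T\Lambda^{-d/n+o(1)}$, for $d=n$ and for $d>2n$.
\end{itemize}

\section*{Perspectives}

\begin{itemize}
 \item Decide the case $d=n(T+2)$ of Theorem~\ref{thm:horizon}, and whether the
 growth in $T$ persists for linear-polyhedral problems.
 \item Find the optimal error for $n<d\le2n$, and for fixed $\Lambda$ as
 $d\to\infty$. In these regimes we do not know whether Theorem~\ref{thm:error} is
 sharp.
 \item Study the cost of the one-step problems. Our families oscillate at many
 scales, so these problems are nonconvex, and we make no claim of numerical
 efficiency.
\end{itemize}

\end{document}
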